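# Optimal Rates and the Sharp Regularization Threshold for Empirical Variance Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance norm extends the Mahalanobis distance to infinite dimensions. On a Hilbert space, Zozoulenko, Cass and Gonon proved that its Tikhonov-regularized version is estimated at speed $O_P(N^{-1/4})$ under a fourth moment, for a fixed regularization parameter $\alpha$. We determine the optimal speeds and allow $\alpha$ to vanish. Under a $p$-th moment, $2\le p<\infty$, the error is almost surely $o(N^{1/p-1/2})\|x\|/\alpha$, simultaneously for all points $x$ and all $\alpha$. The corresponding finite-sample bound is minimax optimal up to a universal constant, jointly in $N$, $p$ and $\alpha$. At a fixed point we obtain a central limit theorem at speed $N^{-1/2}$ from a second moment and the fourth moments of two scalar projections. We then show that the estimator converges to the unregularized variance norm for all laws with a $p$-th moment if and only if $\alpha_N\to0$ and $\liminf N^{1-2/p}\alpha_N>0$. This includes bounded data, where the threshold is $1/N$. Finally, we find the minimax speed for the unregularized norm under a fourth moment and a source condition.

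## 1 Introduction

The Mahalanobis distance (Mahalanobis, 1936) measures a displacement $x\in\mathbb R^d$ by $\|\Sigma^{-1/2}x\|$, where $\Sigma$ is the covariance matrix of the data. Building on Shao et al. (2023), Zozoulenko et al. (2024) identified its infinite-dimensional counterpart with a Cameron–Martin norm. For a law $\mu$ with covariance operator $\mathcal K$ on a separable real Hilbert space $V$, this *variance norm* and its Tikhonov regularization are

$$
\|x\|_{\mu\text{-cov}}=\sup_{\langle v,\mathcal Kv\rangle\le1}\langle v,x\rangle,
\qquad
\|x\|_{\mu,\alpha}=\|\mathcal K^{1/2}(\mathcal K+\alpha I)^{-1}x\|.
$$

The first is finite exactly on the Cameron–Martin space $H_\mu=\mathcal K^{1/2}(V)$. In applications one computes $\|x\|_{\mu^N,\alpha}$, where $\mu^N$ is the empirical measure of $N$ independent observations and has covariance operator $\mathcal K_N$. We study how accurately this statistic estimates each of the two quantities above.

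### 1.1 Previous Convergence Results

Berrendero et al. (2020) studied the estimator on $L^2[0,1]$ for injective $\mathcal K$. Zozoulenko et al. (2024, Section 3.4) treated all separable Hilbert spaces and all covariance operators. For fixed $x$ and $\alpha$, their theorem gives almost sure consistency under a second moment, and

$$
\|x\|_{\mu^N,\alpha}-\|x\|_{\mu,\alpha}=O_P(N^{-1/4}) \tag{1}
$$

under a fourth moment. This is the theorem we improve.

Some refinements follow from known methods. For fixed $x$ and $\alpha$, and with a fourth moment of the norm, the operator delta method gives asymptotic normality at speed $N^{-1/2}$ (Cupidon et al., 2007; Ruymgaart et al., 2011). For data bounded by $b$, matrix concentration compares $\mathcal K_N+\alpha I$ with $\mathcal K+\alpha I$ once $\alpha\gg b^2\log N/N$ (Tropp, 2012; Hsu et al., 2011, 2014). Mourtada and Rosasco (2022) avoid this logarithm in expectation bounds for the resolvent, at the cost of a factor $1+b^2/(N\alpha)$. Tikhomirov (2018) bounds heavy-tailed sample covariance matrices in finite dimension under moment conditions on all standardized marginals, which we do not impose.

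### 1.2 Limitations of the Existing Theory

The proof of (1) passes through $\|\mathcal K_N-\mathcal K\|_{op}^{1/2}$, which is typically of order $N^{-1/4}$ however light the tails are. It therefore does not show what further moments buy, or whether another estimator could do better. Pointwise limit theorems do not settle this, since novelty detection evaluates the norm at many data-dependent points and selects $\alpha$ from the data.

Moreover, (1) concerns a regularized target. The norm which is invariant under invertible linear maps is $\|\cdot\|_{\mu\text{-cov}}$, and reaching it requires $\alpha\to0$. The results above do not determine how fast $\alpha$ may vanish.

### 1.3 Overview of the Approach and Contributions

We compare covariance operators through the standard deviations they assign to linear functionals. This distance controls the regularized norms for every $x$ and $\alpha$ at once, and we bound it for empirical measures without logarithmic loss. Write $M_p$ for the $L^p$ norm of the distance from an observation to the mean.

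**Uniform speed.** With $q=\min\{p,2\log N\}$, the minimax error over the unit ball, for laws with $M_p\le M$, is

$$
\min\Big\{\frac{M\sqrt q\,N^{1/q-1/2}}{\alpha},\ \frac1{\sqrt\alpha}\Big\}
$$

up to universal constants, and the empirical norm attains it (Theorems 6 and 7). Thus the exponent in (1) improves for every $p>4$. For $p=4$, the bound $O_P(N^{-1/4})$ becomes $o(N^{-1/4})$ almost surely, and no estimator has a better uniform exponent.

**Pointwise speed.** Asymptotic normality at speed $N^{-1/2}$ holds without a fourth moment of the norm (Theorem 9). This is a faster speed than (1) under a weaker hypothesis.

**Vanishing regularization.** The sequences $\alpha_N$ which recover $\|x\|_{\mu\text{-cov}}$ whenever $M_p<\infty$ are exactly the null sequences with $\liminf N^{1-2/p}\alpha_N>0$ (Theorem 10). Under the hypothesis of (1), the variance norm itself is estimated at speed $N^{-1/2}$ on the range of $\mathcal K$, and at the minimax speed on larger source classes (Theorem 13).

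### 1.4 Organization of the Paper

Section 2 develops the stability and concentration estimates. Section 3 treats the regularized norm, and Section 4 lets the regularization vanish. Section 5 applies the uniform bound to kernelized anomaly scores.

## 2 Stability of Regularized Variance Norms

Let $\mathcal M_V$ be the set of Borel probability measures on $V$ with finite second moment. Throughout, $X,X_1,X_2,\dots$ are i.i.d. with law $\mu\in\mathcal M_V$ and mean $\mathfrak m$. We put $M_p=(\mathrm E\|X-\mathfrak m\|^p)^{1/p}$, read as an essential supremum when $p=\infty$.

Covariance operators are translation invariant, so **in all proofs we take $\mathfrak m=0$**. We write

$$
\bar X_N=\frac1N\sum_{i=1}^NX_i,\qquad \mathcal S_N=\frac1N\sum_{i=1}^NX_i\otimes X_i,\qquad \mathcal K_N=\mathcal S_N-\bar X_N\otimes\bar X_N .
$$

For every $\kappa>0$ the martingale $\sum_i i^{-1/2-\kappa}X_i$ is bounded in $L^2$. Kronecker's lemma therefore gives

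$$
\|\bar X_N\|=o(N^{\kappa-1/2})\quad\text{almost surely.} \tag{2}
$$

Set $r_{\mu,\alpha}(x)=\|(\mathcal K+\alpha I)^{-1/2}x\|$. By the spectral theorem,

$$
\|x\|_{\mu,\alpha}\le r_{\mu,\alpha}(x)\le\min\Big\{\|x\|_{\mu\text{-cov}},\frac{\|x\|}{\sqrt\alpha}\Big\},
\qquad
\|x\|_{\mu,\alpha}\le\frac{\|x\|}{2\sqrt\alpha}. \tag{3}
$$

The seminorm $\|x\|_{\mu,\alpha}$ is non-increasing in $\alpha$. For $x\in\overline{H_\mu}=(\ker\mathcal K)^\perp$ it tends to $\|x\|_{\mu\text{-cov}}\in[0,\infty]$ as $\alpha\downarrow0$. A component of $x$ in $\ker\mathcal K$ affects neither $\|x\|_{\mu,\alpha}$ nor, almost surely, $\|x\|_{\mu^N,\alpha}$.

### 2.1 A Distance between Covariance Operators

**Definition 1.** For bounded positive operators $A,B$ on $V$, let

$$
\rho(A,B)=\sup_{\|v\|\le1}\big|\langle v,Av\rangle^{1/2}-\langle v,Bv\rangle^{1/2}\big|.
$$

We write $\varepsilon_N=\rho(\mathcal K_N,\mathcal K)$.

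**Lemma 2.** *The function $\rho$ satisfies the triangle inequality, and $\rho(A,B)^2\le\|A-B\|_{op}$. If $A=\sum_jA_j$ and $B=\sum_jB_j$ as quadratic forms, with positive summands, then $\rho(A,B)^2\le\sum_j\rho(A_j,B_j)^2$.*

*Proof.* The first claim is immediate, and the second follows from $|\sqrt a-\sqrt b|^2\le|a-b|$. For the third, apply the reverse triangle inequality in $\ell^2$ to $(\|A_j^{1/2}v\|)_j$ and $(\|B_j^{1/2}v\|)_j$. ∎

The next result shows that $\rho$ is, within a factor of three, the uniform distance between two families of regularized norms.

**Proposition 3.** *Let $\mu,\nu\in\mathcal M_V$ have covariance operators $A,B$. For $\alpha>0$ put $\eta=\rho(A,B)/\sqrt\alpha$. Then for all $x\in V$,*

$$
r_{\nu,\alpha}(x)\le(1+\eta)\,r_{\mu,\alpha}(x),
\qquad
\big|\|x\|_{\nu,\alpha}-\|x\|_{\mu,\alpha}\big|\le3\eta\,r_{\mu,\alpha}(x). \tag{4}
$$

*Moreover,*

$$
\rho(A,B)\le\sup_{\alpha>0}\ \sup_{\|x\|\le1}\alpha\big|\|x\|_{\nu,\alpha}-\|x\|_{\mu,\alpha}\big|\le3\rho(A,B).
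$$

*Proof.* Write $A_\alpha=A+\alpha I$ and $B_\alpha=B+\alpha I$. The reverse triangle inequality in $\mathbb R^2$ gives

$$
\big|\|A_\alpha^{1/2}v\|-\|B_\alpha^{1/2}v\|\big|\le\rho(A,B)\|v\|\le\eta\min\{\|A_\alpha^{1/2}v\|,\|B_\alpha^{1/2}v\|\}.
$$

Hence $T=A_\alpha^{-1/2}B_\alpha A_\alpha^{-1/2}$ has spectrum in $[(1+\eta)^{-2},(1+\eta)^2]$. For $y=A_\alpha^{-1/2}x$ we have $\|y\|=r_{\mu,\alpha}(x)$ and $\langle y,T^{-1}y\rangle=r_{\nu,\alpha}(x)^2$. This proves the first inequality.

Next let $w=A_\alpha^{-1}x$ and $h=B_\alpha^{-1}x-w=A_\alpha^{-1/2}(T^{-1}-I)y$. Then

$$
\|B^{1/2}h\|\le\|B_\alpha^{1/2}h\|=\|(T^{-1/2}-T^{1/2})y\|\le2\eta\|y\|.
$$

Since $\|w\|\le\|y\|/\sqrt\alpha$, we obtain

$$
\big|\|B^{1/2}(w+h)\|-\|A^{1/2}w\|\big|\le\|B^{1/2}h\|+\rho(A,B)\|w\|\le3\eta\|y\|,
$$

which is the second inequality. In the final claim, the upper bound follows from (3) and (4). The lower bound holds because $\alpha\|x\|_{\mu,\alpha}\to\|A^{1/2}x\|$ as $\alpha\to\infty$, and likewise for $\nu$. ∎

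### 2.2 Empirical Covariance Operators

We begin with bounded vectors. We use the following consequence of Lieb's concavity theorem (Tropp, 2012, Corollary 3.3): for a fixed symmetric matrix $H$ and a bounded random symmetric matrix $Z$,

$$
\mathrm E\operatorname{Tr}e^{H+Z}\le\operatorname{Tr}\exp(H+\log\mathrm Ee^Z). \tag{5}
$$

The device of removing the dimension by means of $\phi(t)=e^t-t-1$ is due to Hsu et al. (2011).

**Lemma 4.** *Let $Y,Y_1,Y_2,\dots$ be i.i.d. in $V$ with $\|Y\|\le b$. Put $A=\mathrm E[Y\otimes Y]$ and $A_n=\frac1n\sum_{i\le n}Y_i\otimes Y_i$. For $t\ge2$,*

$$
P\Big(\max_{n\le N}n\,\rho(A_n,A)^2>9b^2t\Big)\le6N\,P(Y\ne0)\,e^{-t}.
$$

*Proof.* We may take $b=1$. We may also assume $\dim V<\infty$, since $\rho$ is the increasing limit of its values for the projections onto an exhausting sequence of finite-dimensional subspaces.

For $0<|\theta|\le1$, set $G_0=0$ and

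$$
G_n=n\big(\theta A_n-(e^\theta-1)A\big)=n\big(\theta(A_n-A)-\phi(\theta)A\big).
$$

Convexity gives $\log\mathrm Ee^{\theta Y\otimes Y}\preceq\mathrm Ee^{\theta Y\otimes Y}-I\preceq(e^\theta-1)A$. By (5) and monotonicity of the trace exponential, $\operatorname{Tr}e^{G_n}$ is a supermartingale. Also, $\operatorname{Tr}G_n+n\phi(\theta)\operatorname{Tr}A$ is a martingale. Consequently

$$
\operatorname{Tr}\phi(G_n)+(N-n)\phi(\theta)\operatorname{Tr}A,\qquad0\le n\le N,
$$

is a non-negative supermartingale. We have $\phi(\theta)\le\theta^2$, $\phi(t)\ge e^t/2$ and $\operatorname{Tr}A\le P(Y\neq0)$. The maximal inequality thus yields

$$
P\big(\max_{n\le N}\lambda_{\max}(G_n)>t\big)\le2\theta^2N\,P(Y\neq0)e^{-t}.
$$

Sum this over $\theta=\pm2^{-j}$, $j\ge0$. Outside an event of the stated probability, the following holds for all $n\le N$, all unit vectors $v$ and all $j\geq0$:

$$
|s_n^2-s^2|\le2^{-j}s^2+2^j\tau^2,\qquad s=\|A^{1/2}v\|,\quad s_n=\|A_n^{1/2}v\|,\quad\tau=\sqrt{t/n}.
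$$

If $s\le\tau$, the choice $j=0$ gives $|s_n-s|\le\sqrt2\tau$. Otherwise choose $j$ with $2^j\le s/\tau<2^{j+1}$. Then $|s_n^2-s^2|\le3s\tau$, so $|s_n-s|\le3\tau$. ∎

To treat unbounded data without losing a logarithm, we split the sample into dyadic shells. The outer shells contain few observations, and Lemma 4 charges each shell only the logarithm of its own expected size.

**Theorem 5.** *Let $2\le p<\infty$ and $M_p<\infty$. Then*

$$
(\mathrm E\varepsilon_N^2)^{1/2}\le7\sqrt p\,M_pN^{1/p-1/2},
\qquad\text{and}\qquad
\varepsilon_N=o(N^{1/p-1/2})\quad\text{almost surely.}
$$

*Proof.* By scaling, assume $M_p=1$. Lemma 2 gives $\varepsilon_n\le\rho(\mathcal S_n,\mathcal K)+\|\bar X_n\|$. For $b>0$ and $j\ge0$ let

$$
Y^{(j)}=X\,\mathbf 1\{2^{-j-1}b<\|X\|\le2^{-j}b\},
$$

and let $\rho_{j,n}$ be the distance $\rho(A_n,A)$ of Lemma 4 for this vector. By Lemma 2,

$$
\rho(\mathcal S_n,\mathcal K)^2\le\sum_{j\ge0}\rho_{j,n}^2+\frac1n\sum_{i\le n}\|X_i\|^2\mathbf 1_{\|X_i\|>b}+\mathrm E\big[\|X\|^2\mathbf 1_{\|X\|>b}\big]. \tag{6}
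$$

For the moment bound take $n=N$ and $b=N^{1/p}$. Markov's inequality gives $NP(Y^{(j)}\ne0)\le2^{(j+1)p}$. Integrating the tail in Lemma 4 from $t=2+(j+1)p\log2$, we find

$$
\mathrm E\rho_{j,N}^2\le\frac{9b^2}{N}\,4^{-j}\big(3+(j+1)p\log2\big).
$$

The last two terms of (6) each have expectation at most $b^{2-p}=b^2/N$. Hence

$$
\mathrm E\rho(\mathcal S_N,\mathcal K)^2\le(38+16p\log2)\,b^2/N\le31p\,b^2/N.
$$

Together with $\mathrm E\|\bar X_N\|^2\le1/N$, this proves the first claim.

For the second claim fix $\gamma>0$. For each $m\ge1$, use $b=b_m=\gamma2^{m/p}$, and apply Lemma 4 to the $j$-th shell with $N=2^m$ and $t=(j+1)p$. By Tonelli's theorem,

$$
\sum_m2^mP(\|X\|>2^{-j-1}b_m)\le2\gamma^{-p}2^{(j+1)p}.
$$

The failure probabilities, summed over $m$ and $j$, are therefore at most $12\gamma^{-p}\sum_j(2/e)^{(j+1)p}<\infty$. By Borel–Cantelli, almost surely for all large $m$,

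$$
\max_{n\le2^m}\ n\sum_j\rho_{j,n}^2\le9p\,b_m^2\sum_j(j+1)4^{-j}=16p\,b_m^2.
$$

Since $\sum_m2^mP(\|X\|>b_m)<\infty$, the middle term of (6) vanishes for all $n\le2^m$ once $m$ is large. Finally,

$$
2^m\mathrm E\big[\|X\|^2\mathbf 1_{\|X\|>b_m}\big]\le\gamma^{-p}b_m^2\,\mathrm E\big[\|X\|^p\mathbf 1_{\|X\|>b_m}\big]=o(b_m^2).
$$

For $2^{m-1}<n\le2^m$ we have $b_m^2\le2\gamma^2n^{2/p}$. Thus $\limsup_n n^{1-2/p}\rho(\mathcal S_n,\mathcal K)^2\le32p\gamma^2$ almost surely. Let $\gamma\downarrow0$ along a sequence and use (2). ∎

## 3 Speed of Convergence of the Regularized Norm

### 3.1 Uniform Bounds and Minimax Optimality

For $N\ge3$ and $2\le p\le\infty$, define

$$
\delta_{N,p}=\sqrt q\,N^{1/q-1/2},\qquad q=\min\{p,2\log N\}.
$$

In particular, $\delta_{N,\infty}=\sqrt{2e\log N/N}$.

**Theorem 6.** *Let $2\le p\le\infty$ and $M_p<\infty$. Simultaneously for all $x\in V$ and $\alpha>0$,*

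$$
\big|\|x\|_{\mu^N,\alpha}-\|x\|_{\mu,\alpha}\big|\le3\varepsilon_N\min\Big\{\frac{\|x\|}{\alpha},\frac{\|x\|_{\mu\text{-cov}}}{\sqrt\alpha}\Big\}.
$$

*Here $(\mathrm E\varepsilon_N^2)^{1/2}\le7M_p\delta_{N,p}$ for $N\geq3$. If $p<\infty$, then $\varepsilon_N=o(N^{1/p-1/2})$ almost surely.*

*Proof.* The inequality follows from (3) and (4). For the moment bound, apply Theorem 5 with exponent $q$ and use $M_q\le M_p$. For the almost sure bound, apply it with exponent $p$. ∎

We now show that no procedure improves on this. An estimator $\widehat T$ assigns to each $x$ a measurable function $\widehat T(x)$ of $X_1,\dots,X_N$. The proof uses the classical comparison of one law with a mixture (see Tsybakov, 2009).

**Theorem 7.** *Let $\dim V=\infty$, $N\ge3$, $2\le p\le\infty$ and $M,\alpha>0$. Put $\Psi=\min\{M\delta_{N,p}/\alpha,\ \alpha^{-1/2}\}$. Then*

$$
\frac{\Psi}{128}\le\inf_{\widehat T}\ \sup_{\mu:\,M_p\le M}\ \mathrm E\sup_{\|x\|\le1}\big|\widehat T(x)-\|x\|_{\mu,\alpha}\big|\le21\Psi .
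$$

*The upper bound holds for $\widehat T(x)=\|x\|_{\mu^N,\alpha}$.*

*Proof.* The upper bound follows from Theorem 6 and the last inequality in (3). For the lower bound, set

$$
\pi=\frac q{16N},\qquad d=\lceil e^{q/8}\rceil,\qquad\sqrt\lambda=\min\Big\{\frac{M\delta_{N,p}}8,\sqrt\alpha\Big\},\qquad b=\sqrt{\lambda/\pi}.
$$

These choices give

$$
d\pi\le\frac{e^{q/4}}{2N}\le\frac12,\qquad(1-\pi)^{-N}\le e^{2\pi N}\le d,\qquad b\le\frac M2N^{1/q}.
$$

Take orthonormal vectors $e_1,\dots,e_d$. Let $\mu_0$ give mass $\pi/2$ to each point $\pm be_j$ and the remaining mass to $0$. For $1\le j\le d$, let $\mu_j$ be $\mu_0$ conditioned to avoid $\pm be_j$.

All these laws are centered and give mass at most $d\pi$ to $V\setminus\{0\}$. If $q=p$, they satisfy $M_p\le b(d\pi)^{1/p}\le Me^{1/4}/2\le M$. If $q<p$, then $N^{1/q}=\sqrt e$, and they satisfy $M_p\le b\le M$. Furthermore,

$$
\|e_j\|_{\mu_j,\alpha}=0,\qquad\|e_j\|_{\mu_0,\alpha}=a:=\frac{\sqrt\lambda}{\lambda+\alpha}\ge\frac\Psi{16}.
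$$

Let $P_j=\mu_j^{\otimes N}$. The density $L_j=dP_j/dP_0$ equals $(1-\pi)^{-N}$ if the sample avoids $\pm be_j$, and is zero otherwise. Thus $\mathrm E_0L_j^2\le d$, while for $j\ne l$,

$$
\mathrm E_0L_jL_l=\frac{(1-2\pi)^N}{(1-\pi)^{2N}}\le1.
$$

The average of the $L_j$ therefore has variance at most $1$. It follows that $P_0$ and $\frac1d\sum_{j\geq1}P_j$ are at total variation distance at most $1/2$.

Let $\mathcal A=\{\min_j\widehat T(e_j)\le a/2\}$. The error is at least $a/2$ on $\mathcal A$ under $\mu_0$, and on $\mathcal A^c$ under every $\mu_j$ with $j\geq1$. Since $P_0(\mathcal A)+\frac1d\sum_{j\geq1}P_j(\mathcal A^c)\ge1/2$, one of these laws has risk at least $a/8\ge\Psi/128$. ∎

### 3.2 Distributional Results at a Fixed Point

The difficult laws in Theorem 7 change with $N$. When the law and the point are fixed, a faster speed is available through a second order expansion. Write

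$$
\Delta=\mathcal K_N-\mathcal K,\qquad R=(\mathcal K+\alpha I)^{-1},\qquad R_N=(\mathcal K_N+\alpha I)^{-1}.
$$

**Lemma 8.** *Let $w=Rx$ and $z=(\alpha I-\mathcal K)R^2x$. Then*

$$
\Big|\|x\|_{\mu^N,\alpha}^2-\|x\|_{\mu,\alpha}^2-\langle z,\Delta w\rangle\Big|\le\|R_N^{1/2}\Delta w\|\big(\|R_N^{1/2}\Delta w\|+\|R_N^{1/2}\Delta z\|\big).
$$

*Proof.* We have $\|x\|_{\mu,\alpha}^2=\langle x,Rx\rangle-\alpha\|Rx\|^2$, and similarly for $\mu^N$. Put $u=\alpha Rw$, so that $z=2u-w$. The resolvent identity gives $R_Nx=w-R_N\Delta w$ and $\alpha R_Nw=u-R_N\Delta u$. Hence

$$
\begin{aligned}
\langle x,R_Nx\rangle-\langle x,Rx\rangle&=-\langle w,\Delta w\rangle+\langle R_N\Delta w,\Delta w\rangle,\\
\alpha\|R_Nx\|^2-\alpha\|Rx\|^2&=-2\langle u,\Delta w\rangle+2\langle R_N\Delta u,\Delta w\rangle+\alpha\|R_N\Delta w\|^2.
\end{aligned}
$$

The difference of these lines is $\langle z,\Delta w\rangle-\langle R_N\Delta z,\Delta w\rangle-\alpha\|R_N\Delta w\|^2$. Apply Cauchy–Schwarz and $\alpha R_N\preceq I$. ∎

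**Theorem 9.** *Let $\mu\in\mathcal M_V$, $x\in V$ and $\alpha>0$. With $w,z$ as in Lemma 8, assume that $\langle w,X\rangle$ and $\langle z,X\rangle$ have finite fourth moments. Put $\psi(y)=\langle w,y-\mathfrak m\rangle\langle z,y-\mathfrak m\rangle$. Then almost surely*

$$
\|x\|_{\mu^N,\alpha}^2-\|x\|_{\mu,\alpha}^2=\frac1N\sum_{i=1}^N\big(\psi(X_i)-\mathrm E\psi(X)\big)+o(N^{-1/2}).
$$

*If $\|x\|_{\mu,\alpha}=0$, the estimator vanishes almost surely. Otherwise*

$$
\sqrt N\big(\|x\|_{\mu^N,\alpha}-\|x\|_{\mu,\alpha}\big)\xrightarrow{d}\mathcal N\Big(0,\frac{\operatorname{Var}\psi(X)}{4\|x\|_{\mu,\alpha}^2}\Big).
$$

*Proof.* The Marcinkiewicz–Zygmund law holds in Hilbert spaces (de Acosta, 1981): sums of $N$ centered i.i.d. vectors with a finite moment of order $r\in[1,2)$ are almost surely $o(N^{1/r})$.

By Hölder's inequality, $\langle w,X\rangle X$ and $\langle z,X\rangle X$ have moments of order $4/3$. Together with (2), this shows that $\|\Delta w\|$ and $\|\Delta z\|$ are almost surely $o(N^{-1/4})$. Since $\|R_N\|_{op}\le1/\alpha$, the remainder in Lemma 8 is $o(N^{-1/2})$.

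The term $\langle z,\Delta w\rangle$ differs from the stated average by $\langle z,\bar X_N\rangle\langle w,\bar X_N\rangle$, which is also $o(N^{-1/2})$ by (2). This proves the expansion. The limit law follows from the scalar central limit theorem and the delta method. Finally, $\|x\|_{\mu,\alpha}=0$ means $x\in\ker\mathcal K$, and then $\mathcal K_Nx=0$ almost surely. ∎

## 4 Vanishing Regularization

We now take the variance norm itself as the target. We use the convention $1/\infty=0$.

**Theorem 10.** *Let $\dim V=\infty$ and $2\le p\le\infty$. For a sequence of positive numbers $(\alpha_N)$, the following are equivalent.*

*(a) $\alpha_N\to0$ and $\liminf_NN^{1-2/p}\alpha_N>0$.*

*(b) For every $\mu$ with $M_p<\infty$ and every $x\in\overline{H_\mu}$, we have $\|x\|_{\mu^N,\alpha_N}\to\|x\|_{\mu\text{-cov}}$ in $[0,\infty]$ almost surely.*

*(c) For every $\mu$ with $M_p<\infty$ and every $x\in H_\mu$, the same convergence holds in probability.*

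The threshold is $N^{-1/2}$ under a fourth moment and $N^{-1}$ for bounded data, and the threshold itself is admissible. For $p=2$ no sequence works.

Clearly (b) implies (c). Also, whenever $\alpha_N\to0$, monotonicity in $\alpha$ and Theorem 6 with $p=2$ give, almost surely for all $x\in\overline{H_\mu}$,

$$
\liminf_N\|x\|_{\mu^N,\alpha_N}\ge\sup_{\alpha>0}\|x\|_{\mu,\alpha}=\|x\|_{\mu\text{-cov}}. \tag{7}
$$

To show that (a) implies (b), it remains to prove the matching upper bound for $x\in H_\mu$. We do so in Cases 1 and 2. Case 3 shows that (c) implies (a).

### 4.1 Case 1: Finite moment order

Let $p<\infty$ and assume (a). By Theorem 6 and (3),

$$
\|x\|_{\mu^N,\alpha_N}\le\big(1+3\varepsilon_N/\sqrt{\alpha_N}\big)\|x\|_{\mu\text{-cov}},
$$

and $\varepsilon_N/\sqrt{\alpha_N}\to0$ almost surely. This proves (b). The exceptional null set depends on neither $x$ nor $(\alpha_N)$, so data-dependent sequences satisfying (a) are covered as well.

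### 4.2 Case 2: Bounded data

For $p=\infty$ the uniform bound contains a logarithm, which Theorem 7 shows to be unavoidable. To reach $\alpha_N\asymp1/N$ we use a one-sided estimate for first absolute moments instead. The localization follows Bartlett et al. (2005), and the use of lower bounds alone is in the spirit of Koltchinskii and Mendelson (2015).

We need the following consequence of the inequality of Bousquet (2002). Let $Z,Z_1,Z_2,\dots$ be i.i.d., and let $g$ range over a countable class with $0\le g\le b$ and $\mathrm Eg(Z)^2\le\varsigma^2$. Then $W=\sup_g\big(\mathrm Eg(Z)-\frac1N\sum_{i\le N}g(Z_i)\big)$ satisfies

$$
P\Big(W>2\mathrm EW+\varsigma\sqrt{\frac{2t}N}+\frac{4bt}{3N}\Big)\le e^{-t},\qquad t>0. \tag{8}
$$

**Lemma 11.** *Let $Z,Z_1,Z_2,\dots$ be i.i.d. in a separable Hilbert space, with $\mathrm E\|Z\|^2<\infty$. Put $\ell(v)=\mathrm E|\langle v,Z\rangle|$ and $\ell_N(v)=\frac1N\sum_{i\le N}|\langle v,Z_i\rangle|$. For each $\gamma\in(0,1)$, almost surely for all large $N$,*

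$$
\ell_N(v)\ge(1-\gamma)\ell(v)-\frac{\gamma\|v\|}{\sqrt N}\qquad\text{for every }v. \tag{9}
$$

*Proof.* The vector $Z$ is almost surely orthogonal to the closed subspace $\{\ell=0\}$. Passing to its orthogonal complement, we may assume that $\ell(v)>0$ for $v\ne0$, and that the space is non-trivial.

We first consider $N$ in $\Lambda=\{\lceil(1+\gamma)^m\rceil:m\ge0\}$. Define

$$
B_N=\{v:\|v\|\le1,\ \ell(v)\le N^{-1/2}\},\qquad a_N=\mathrm E\min\{N^{-1/2}\|Z\|^3,\ N^{1/2}\|Z\|\}.
$$

Summing geometric series over $N\ge\|Z\|^2$ and over $N<\|Z\|^2$ gives $\sum_{N\in\Lambda}a_N\le C_\gamma\mathrm E\|Z\|^2$. In particular, $0<a_N\le1$ for large $N\in\Lambda$.

For such $N$, let $b_N=a_N^{1/3}\sqrt N$ and $g_v(Z)=\min\{|\langle v,Z\rangle|,b_N\}$. Every $v\in B_N$ satisfies

$$
\ell(v)-\mathrm Eg_v(Z)\le\mathrm E\min\Big\{\frac{\|Z\|^3}{b_N^2},\|Z\|\Big\}\le\frac{a_N^{1/3}}{\sqrt N},
\qquad
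\mathrm Eg_v(Z)^2\le b_N\ell(v)\le a_N^{1/3}. \tag{10}
$$

Let $W_N$ be the supremum in (8) over $\{g_v:v\in B_N\}$, which can be computed over a countable dense subset. Symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$
\mathrm EW_N\le\frac2N\,\mathrm E\sup_{v\in B_N}\sum_{i\le N}\sigma_i\langle v,Z_i\rangle,
$$

where the $\sigma_i$ are independent random signs. Hence, for every orthogonal projection $\Pi$ of finite rank,

$$
\sqrt N\,\mathrm EW_N\le2\sup_{v\in B_N}\|\Pi v\|\,(\mathrm E\|Z\|^2)^{1/2}+2(\mathrm E\|Z-\Pi Z\|^2)^{1/2}.
$$

By Fatou's lemma, any weak subsequential limit $v$ of vectors $v_N\in B_N$ has $\ell(v)=0$, and so is zero. The first term therefore tends to zero for each $\Pi$. The second can be made arbitrarily small, and thus $\mathrm EW_N=o(N^{-1/2})$.

Apply (8) with $t=a_N^{-1/6}$. Outside an event of probability $e^{-t}\le720a_N$,

$$
\sqrt N\,W_N\le2\sqrt N\,\mathrm EW_N+\sqrt2\,a_N^{1/12}+\tfrac43a_N^{1/6}.
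$$

By Borel–Cantelli and (10), almost surely $\sup_{B_N}(\ell-\ell_N)\le\gamma^2/\sqrt N$ for all large $N\in\Lambda$.

Now let $\|v\|=1$. If $\ell(v)\le\gamma/\sqrt N$, then (9) is trivial. Otherwise $\gamma v/(\sqrt N\ell(v))$ lies in $B_N$, and the last bound gives $\ell_N(v)\ge(1-\gamma)\ell(v)$. This proves (9) along $\Lambda$.

For a general large $n$, let $N\le n$ be the largest element of $\Lambda$. Then $N/n\ge1-\gamma$, so

$$
\ell_n(v)\ge\frac Nn\ell_N(v)\ge(1-2\gamma)\ell(v)-\frac{\gamma\|v\|}{\sqrt n}.
$$

Replacing $\gamma$ by $\gamma/2$ completes the proof. ∎

By Zozoulenko et al. (2024, Section 2.2), every $x\in H_\mu$ can be written as $x=\mathrm E[k(X)(X-\mathfrak m)]$, where $k$ is an $L^2(\mu)$ limit of centered linear functionals. This function satisfies $\mathrm Ek(X)=0$ and $\mathrm Ek(X)^2=\|x\|_{\mu\text{-cov}}^2$.

**Proposition 12.** *Let $x\in H_\mu$, and suppose that $\mathrm E[k(X)^2\|X-\mathfrak m\|^2]<\infty$. If $\alpha_N\to0$ and $\liminf N\alpha_N>0$, then $\|x\|_{\mu^N,\alpha_N}\to\|x\|_{\mu\text{-cov}}$ almost surely.*

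*Proof.* Apply Lemma 11 to $Z=k(X)(X,1)\in V\oplus\mathbb R$, whose mean is $(x,0)$. For $v\in V$ put $\tilde v=(v,-\langle v,\bar X_N\rangle)$. Then $\langle v,x\rangle\le\ell(\tilde v)$, and $\|\tilde v\|\le2\|v\|$ once $\|\bar X_N\|\le1$. By Cauchy–Schwarz,

$$
\ell_N(\tilde v)\le\kappa_N\|\mathcal K_N^{1/2}v\|,\qquad\text{where }\kappa_N^2=\frac1N\sum_{i\le N}k(X_i)^2.
$$

Thus, almost surely for all large $N$ and all $v$,

$$
(1-\gamma)\langle v,x\rangle\le\kappa_N\|\mathcal K_N^{1/2}v\|+\frac{2\gamma\|v\|}{\sqrt N}\le\Big(\kappa_N^2+\frac{4\gamma^2}{N\alpha_N}\Big)^{1/2}\|(\mathcal K_N+\alpha_NI)^{1/2}v\|.
$$

Taking $v=(\mathcal K_N+\alpha_NI)^{-1}x$ and using (3), we get

$$
\|x\|_{\mu^N,\alpha_N}\le r_{\mu^N,\alpha_N}(x)\le\frac1{1-\gamma}\Big(\kappa_N^2+\frac{4\gamma^2}{N\alpha_N}\Big)^{1/2}.
$$

The strong law gives $\kappa_N\to\|x\|_{\mu\text{-cov}}$. Let $N\to\infty$, then let $\gamma\downarrow0$ along a sequence, and combine with (7). ∎

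When $M_\infty<\infty$, the hypothesis on $k$ holds for every $x\in H_\mu$, which completes Case 2. By Cauchy–Schwarz it also holds for every $x\in H_\mu$ when $\mu$ is Gaussian.

### 4.3 Case 3: Inadmissible sequences

Suppose that (a) fails. If $\alpha_N\not\to0$, let $\mu$ be uniform on $\{x,-x\}$ for a unit vector $x$. Then $\|x\|_{\mu^N,\alpha_N}=(1+\alpha_N)^{-1}+o(1)$ almost surely, whereas $\|x\|_{\mu\text{-cov}}=1$. So (c) fails.

It remains to treat $\liminf N^{1-2/p}\alpha_N=0$. We build a law in which most of the variance along each axis comes from an observation that the sample may miss. Choose increasing integers $N_j\ge100^j$, $j\geq1$, with

$$
\alpha_{N_j}\le\beta_j:=64^{-j}N_j^{2/p-1}.
$$

Let $(e_j)$ be orthonormal. Define $X$ by the following disjoint alternatives, each with a symmetric sign:

- with probability $2^{-j-1}$, it is *common of type $j$* and equals $\pm(2^{j+1}\beta_j)^{1/2}e_j$;
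- with probability $1/N_j$, it is *rare of type $j$* and equals $\pm2^{-j}N_j^{1/p}e_j$;
- with the remaining probability, it is $0$.

Common observations have norm at most one. Rare observations contribute $\sum_j2^{-jp}$ to the $p$-th moment if $p<\infty$, and have norm at most one if $p=\infty$. Hence $M_p<\infty$. Also, $\mathcal Ke_j=\lambda_je_j$ with $\lambda_j\ge16^j\beta_j$.

Fix $j$ and let $N=N_j$. Set $\xi_i=\langle X_i,e_j\rangle$ if $X_i$ is common, and $\xi_i=0$ otherwise. Let $\bar\xi$ and $\hat\beta$ be the averages of $\xi_i$ and $\xi_i^2$ over $i\le N$. With probability $(1-1/N)^N\ge1/4$ the sample has no rare observation of type $j$, and in that case

$$
\mathcal K_Ne_j=\hat\beta e_j-\bar\xi\,\bar X_N.
$$

Unconditionally, Cauchy–Schwarz gives

$$
\mathrm E|\hat\beta-\beta_j|\le\beta_j\sqrt{2^{j+1}/N_j},
\qquad
\mathrm E\|\bar\xi\,\bar X_N\|\le\frac{M_2\sqrt{\beta_j}}{N_j}\le\beta_j\frac{8^jM_2}{\sqrt{N_j}}.
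$$

Both bounds are $o(\beta_j)$. For large $j$, therefore, $\|(\mathcal K_N-\beta_jI)e_j\|\le\beta_j/4$ with probability at least $1/5$.

On this event, Chebyshev's inequality shows that the spectral measure of $\mathcal K_N$ at $e_j$ gives mass at least $3/4$ to $[\beta_j/2,3\beta_j/2]$. On that interval, $\lambda/(\lambda+\beta_j)^2\ge2/(9\beta_j)$. With $y_j=2^{-j}\sqrt{\lambda_j}\,e_j$ we conclude that

$$
\|y_j\|_{\mu^N,\alpha_N}^2\ge\|y_j\|_{\mu^N,\beta_j}^2\ge\frac{4^{-j}\lambda_j}{6\beta_j}\ge\frac{4^j}6.
$$

Finally, take i.i.d. random signs $\sigma_l$, independent of the sample, and put $x_\sigma=\sum_l\sigma_ly_l$. For every choice of signs, $\|x_\sigma\|_{\mu\text{-cov}}^2=1/3$. Flipping $\sigma_j$ changes $x_\sigma$ by $\pm2y_j$. By the triangle inequality, one of the two resulting vectors has empirical seminorm at least that of $y_j$. Hence for large $j$, jointly over the signs and the sample,

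$$
P\big(\|x_\sigma\|_{\mu^{N_j},\alpha_{N_j}}\ge1\big)\ge\frac1{10}.
$$

If (c) held, this probability would tend to zero by conditioning on $\sigma$ and dominated convergence. Thus (c) fails, and Theorem 10 is proved. ∎

**Remark.** The little-$o$ bound in Theorem 5 cannot be replaced by any prescribed faster speed. Suppose that $0<c_N\to0$ and that $\varepsilon_N=O_P(c_NN^{1/p-1/2})$ for every law with $M_p<\infty$. By Theorem 6, the sequence $\alpha_N=c_NN^{2/p-1}$ would then satisfy (c), although it violates (a).

### 4.4 Speed of Convergence to the Variance Norm

We return to the fourth moment assumption of (1) and regularize at the threshold.

**Theorem 13.** *(i) Let $M_4<\infty$, let $x=\mathcal Kv$ with $v\perp\ker\mathcal K$, and let $\alpha_N=cN^{-1/2}$ with $c>0$. Then*

$$
\sqrt N\big(\|x\|_{\mu^N,\alpha_N}^2-\|x\|_{\mu\text{-cov}}^2\big)\xrightarrow{d}\mathcal N\big(-2c\|v\|^2,\ \operatorname{Var}[\langle v,X-\mathfrak m\rangle^2]\big).
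$$

*(ii) Let $V\neq\{0\}$ and $0<s\le1/2$. Let $\mathcal P_s$ consist of the pairs $(\mu,x)$ with $M_4\le1$ and $x=\mathcal K^{1/2+s}u$ for some $\|u\|\le1$. Then*

$$
\frac{N^{-s}}{24}\le\inf_{\widehat T}\ \sup_{(\mu,x)\in\mathcal P_s}\mathrm E\big|\widehat T(x)-\|x\|_{\mu\text{-cov}}^2\big|\le23N^{-s}.
$$

*The upper bound holds for $\widehat T(x)=\|x\|_{\mu^N,N^{-1/2}}^2$, which does not depend on $s$.*

*Proof.* Expanding the squares gives $\mathrm E\|\mathcal S_N-\mathcal K\|_{HS}^2\le M_4^4/N$ and $\mathrm E\|\bar X_N\|^4\le3M_4^4/N^2$. Hence

$$
\mathrm E\|\Delta\|_{op}^2\le9M_4^4/N. \tag{11}
$$

(i) Apply Lemma 8 with $\alpha=\alpha_N$. By the spectral theorem, $w\to v$ and $z\to-v$, and both have norm at most $\|v\|$. By (11),

$$
\sqrt N\langle z,\Delta w\rangle=-\sqrt N\langle v,\Delta v\rangle+o_P(1),
$$

which is asymptotically centered normal with the stated variance.

By the first inequality in (4), the remainder in Lemma 8 is at most

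$$
2\big(1+\varepsilon_N/\sqrt\alpha\big)^2\|v\|^2\|R^{1/2}\Delta\|_{op}^2.
$$

Theorem 5 gives $\varepsilon_N/\sqrt\alpha\to0$. Since $X\perp\ker\mathcal K$ almost surely, $\langle X,\alpha RX\rangle\to0$. Dominated convergence then yields

$$
\mathrm E\|R^{1/2}(\mathcal S_N-\mathcal K)\|_{HS}^2\le\frac{\mathrm E[\|X\|^2\langle X,\alpha RX\rangle]}{N\alpha}=o(N^{-1/2}).
$$

Also, $\|R^{1/2}(\bar X_N\otimes\bar X_N)\|_{op}^2\le\|\bar X_N\|^4/\alpha=O_P(N^{-3/2})$. The remainder is therefore $o_P(N^{-1/2})$. The mean of the limit comes from the bias,

$$
\|x\|_{\mu,\alpha}^2-\|x\|_{\mu\text{-cov}}^2=-\alpha\langle v,\mathcal K(2\mathcal K+\alpha I)R^2v\rangle=-2\alpha\|v\|^2+o(\alpha).
$$

(ii) Let $\alpha=N^{-1/2}$. The spectral theorem gives $\|z\|\le\|w\|\le\alpha^{s-1/2}$. By (11), the linear term in Lemma 8 has expected absolute value at most $3\alpha^{2s}$, and the remainder at most $18\alpha^{2s}$. The bias is bounded by

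$$
\sup_{\lambda>0}\lambda^{2s}\Big(1-\frac{\lambda^2}{(\lambda+\alpha)^2}\Big)\le\sup_{\lambda>0}\frac{2\alpha\lambda^{2s}}{\lambda+\alpha}\le2\alpha^{2s}.
$$

Adding the three terms proves the upper bound.

For the lower bound, take a unit vector $e$, and put $\lambda=1/(3\sqrt N)$ and $x=\lambda^{1/2+s}e$. Let $\mu_0$ be uniform on $\pm\sqrt\lambda\,e$. Let $\mu_1=(1-\frac1{2N})\mu_0+\frac1{2N}\nu$, where $\nu$ is uniform on $\pm\sqrt{(2N+1)\lambda}\,e$.

These laws have variances $\lambda$ and $2\lambda$, and fourth moments at most $9N\lambda^2=1$. Both pairs $(\mu_i,x)$ lie in $\mathcal P_s$, and their targets are $\lambda^{2s}$ and $\lambda^{2s}/2$. The sample laws are at total variation distance at most $1/2$, so the two risks sum to at least $\lambda^{2s}/4$. One of them is at least $\lambda^{2s}/8\ge N^{-s}/24$. ∎

## 5 Applications to Kernelized Novelty Detection

The experiments of Zozoulenko et al. (2024) use normalized kernels, so all feature vectors have norm one. The two regularized anomaly scores are the Mahalanobis distance and the conformance score,

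$$
d_M(y;\nu)=\|y-\mathfrak m_\nu\|_{\nu,\alpha},\qquad d_C(y;\nu)=\min_{i\le N}\|y-X_i\|_{\nu,\alpha},
$$

where $\mathfrak m_\nu$ is the mean of $\nu$. Theorem 6 holds for all arguments at once, so the same sample may serve as the corpus and as the source of the covariance estimate.

**Corollary 14.** *Suppose that $\|X\|\le1$ almost surely and $N\ge3$. Then*

$$
\mathrm E\sup_{\|y\|\le1}\big|d_C(y;\mu^N)-d_C(y;\mu)\big|\le\frac{200}{\alpha}\sqrt{\frac{\log N}N}.
$$

*The same bound holds for $d_M$ after adding $1/(2\sqrt{\alpha N})$ to the right-hand side.*

*Proof.* Every vector at which a seminorm is evaluated has norm at most $2$, and $M_\infty\le2$. By Theorem 6, replacing $\mathcal K$ by $\mathcal K_N$ changes each distance, and hence their minimum, by at most $6\varepsilon_N/\alpha$. This has expectation at most $84\,\delta_{N,\infty}/\alpha$, and $84\sqrt{2e}<200$.

For $d_M$ the mean is also estimated. The sample mean has expected error at most $N^{-1/2}$, so the last inequality in (3) gives the additional term. ∎
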